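\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fold}{f_{\mathrm{old}}}
\newcommand{\fnew}{f_{\mathrm{new}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\bf A First-Moment Proof of Dimension-Independent Convergence for Greedy Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keswani, Mangoubi, Sachdeva and Vishnoi gave a stochastic accept-reject algorithm for smooth, bounded, nonconvex-nonconcave min-max problems. They proved that it reaches an approximate local equilibrium after polynomially many oracle calls, independently of the dimension. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The proof rests on a count: the algorithm accepts few proposals however noisy its oracles are, and this limits how long it can stay at a point that is not an equilibrium. The only tail bound needed is Markov's inequality.
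\end{abstract}

\section{Introduction}

Given a smooth and bounded loss $f:\R^d\times\R^d\to\R$, consider the problem
\[
\min_{x\in\R^d}\max_{y\in\R^d} f(x,y).
\]
Without convexity in $x$ or concavity in $y$, global solutions are intractable and local saddle points need not exist. Keswani, Mangoubi, Sachdeva and Vishnoi \cite{KMSV} obtain a tractable problem by confining the max-player to paths on which the loss increases, and by having the min-player draw its moves from a proposal distribution $Q$. Their main theorem states that a first-order algorithm finds an approximate local equilibrium of this game from any starting point, at a cost that does not depend on $d$.

Their proof \cite[Section 6]{KMSV} passes through seven intermediate statements. It controls the oracles by a vector Azuma--Hoeffding inequality. It waits until annealing has died down, and then follows the true loss through noisy comparisons. It analyzes gradient ascent twice, once for its running time and once for its path. Finally, it bounds the conditional probability of a rejection, with a correction for each kind of oracle failure, and takes a union bound over all possible runs of rejections.

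\paragraph{Our contributions.}
We prove the same theorem (Theorem~\ref{thm:main}) by computing three expectations. The complete argument is in Section~\ref{sec:proof}. It differs from the original in three ways.
\begin{enumerate}
\item We count acceptances using the loss value that the algorithm has \emph{stored}, rather than the true loss. This count holds from the first iteration and for arbitrary oracle errors, so it needs neither a waiting period nor concentration.
\item We deduce the min-player's equilibrium condition from the same count, by linearity of expectation. We never estimate the probability of a rejection, or of a run of rejections.
\item One inequality gives both the path and the running time of gradient ascent, and one variance bound controls all oracle errors.
\end{enumerate}

\paragraph{Discussion of the running time.}
The theorem asserts a polynomial bound, and we choose parameters to keep its proof short. The price is a longer stopping rule and larger batches than necessary. Appendix~\ref{app:sharp}, which the theorem does not depend on, removes this loss and obtains a bound smaller than the explicit one quoted in \cite{KMSV}.

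\paragraph{Discussion of assumptions.}
We keep the stochastic oracles, the annealing step, and the arbitrary proposal distribution. The proof uses only two properties of the oracles: their mean squared errors are small, and the function oracle is bounded. The annealing probabilities enter only through their sum.

\section{Related Work}

\paragraph{Greedy paths.}
The greedy max-player was introduced by Mangoubi and Vishnoi \cite{MV}, whose second-order algorithm has cost polynomial in $d$. The definitions, algorithm and theorem treated here are those of \cite{KMSV}, and we know of no other proof of that theorem. From these papers we keep the observation that the value reached by the max-player's algorithm is a lower bound on the greedy maximum, with equality when it starts at a stationary point. The directional-derivative estimate in Lemma~\ref{lem:ascent} is that of \cite[Proposition 6.6]{KMSV}.

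\paragraph{Convergence guarantees.}
Fiez, Jin, Netrapalli and Ratliff \cite{FJNR} restrict the max-player differently, to a finite collection of smooth algorithms. For constrained problems, Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH} show that finding an ordinary first-order stationary point takes exponentially many queries. Both works concern solution concepts other than the one below.

\paragraph{Counting arguments.}
Counting successful steps by sufficient decrease is standard in direct search; see, e.g., \cite{GRVZ}. Our last step borrows from the conversion of online learners into batch learners, where the summed error probabilities of the successive hypotheses are compared with the number of mistakes (Littlestone \cite{Lit}). Here the current point plays the role of the hypothesis, and an improving proposal that of a mistake. The argument about runs in Appendix~\ref{app:sharp} is a version of the one in \cite[Lemma 6.7]{KMSV}, and is familiar from Angluin's simulation of equivalence queries by sampling \cite{Ang}.

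\section{Theoretical Results}

\subsection{Framework and Equilibrium}

\begin{definition}[\cite{KMSV}]
For $\alpha>0$, let $P_\alpha(x,y)$ be the set of endpoints $\gamma(T)$ of continuous paths $\gamma:[0,T]\to\R^d$, with $T\ge0$ and $\gamma(0)=y$, which at all but finitely many $t$ are differentiable and satisfy
\[
\|\gamma'(t)\|\le1\qquad\text{and}\qquad \frac{\mathrm d}{\mathrm dt}f(x,\gamma(t))\ge\alpha .
\]
The greedy maximum is $\calL_\alpha(x,y):=\sup\{f(x,w):w\in P_\alpha(x,y)\}$.
\end{definition}

\begin{definition}[\cite{KMSV}]
Let $Q=(Q_{x,y})$ be a family of distributions on $\R^d$. A point $(x^\star,y^\star)$ is an $(\alpha,\delta,\omega,Q)$-approximate local equilibrium if
\begin{gather}
\Pr_{\Delta\sim Q_{x^\star,y^\star}}\big[\calL_\alpha(x^\star+\Delta,y^\star)<\calL_\alpha(x^\star,y^\star)-\delta\big]\le\omega,\label{eq:x}\\
y^\star\in\operatorname{argmax}_{y\in P_\alpha(x^\star,y^\star)}f(x^\star,y).\label{eq:y}
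\end{gather}
\end{definition}

\noindent
As in \cite{KMSV}, measurability of $Q$ and $\calL_\alpha$ is understood.\footnote{For $\calL_\alpha$ this convention can be avoided. Restrict the supremum to polygonal paths whose directional derivative is strictly above $\alpha$ on each closed segment. This gives a lower semicontinuous minorant of $\calL_\alpha$. The paths of Lemma~\ref{lem:ascent} are of this kind, so the proof works with the minorant in \eqref{eq:improving}, and then bounds the outer probability in \eqref{eq:x}.}

\subsection{Algorithm}

Let $f=\frac1m\sum_{j=1}^m f_j$, where each $f_j$ satisfies $|f_j|\le b$ and has $L$-Lipschitz gradient. A call to the oracle $F$ (respectively $G_y$) draws a fresh batch of independent uniform indices $j$ and returns the batch average of $f_j$ (respectively $\nabla_y f_j$) at the query point. The \emph{error} of an answer is its distance from the value of $f$ (respectively $\nabla_y f$) there.

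Algorithms~\ref{alg:outer} and~\ref{alg:inner} restate those of \cite{KMSV}. We toss the annealing coin in every iteration, even when its outcome is irrelevant; this does not change the distribution of the run.

\begin{algorithm}[H]
\caption{The min-max algorithm of \cite{KMSV}}\label{alg:outer}
\textbf{input:} oracles $F$ and $G_y$, a sampler for $Q$, a point $(x_0,y_0)$, and $\eps,\delta>0$\\
\textbf{hyperparameters:} $\eta$, $r_{\max}$, $\tau_1$; write $q:=1-2\eta L$
\begin{algorithmic}[1]
\STATE $i\gets0$, \ $r\gets0$, \ $\eps_0\gets\eps/2$, \ $\fold\gets\infty$
\WHILE{$r\le r_{\max}$}
\STATE Draw $\Delta_i\sim Q_{x_i,y_i}$ and set $X\gets x_i+\Delta_i$
\STATE $Y\gets$ output of Algorithm~\ref{alg:inner} from $(X,y_i)$ with threshold $\eps_i/q$
\STATE $\fnew\gets F(X,Y)$; toss a coin that shows heads with probability $e^{-i/\tau_1}$
\IF{$\fnew\le\fold-\delta/4$ or the coin shows heads}
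\STATE \emph{Accept:} $(x_{i+1},y_{i+1},\eps_{i+1})\gets(X,Y,\eps_i/q^2)$, \ $\fold\gets\fnew$, \ $r\gets0$
\ELSE
\STATE \emph{Reject:} $(x_{i+1},y_{i+1},\eps_{i+1})\gets(x_i,y_i,\eps_i)$, \ $r\gets r+1$
\ENDIF
\STATE $i\gets i+1$
\ENDWHILE
\STATE \textbf{return} $(x^\star,y^\star)\gets(x_i,y_i)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Stochastic gradient ascent from $(x,y)$ with threshold $\eps'$}\label{alg:inner}
\begin{algorithmic}[1]
\LOOP
\STATE $g\gets G_y(x,y)$
\STATE \textbf{if} $\|g\|\le\eps'$ \textbf{then return} $y$, \textbf{else} $y\gets y+\eta g$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantee}

\begin{theorem}[{\textbf{Main result}; \cite[Theorem 3.3]{KMSV}}]\label{thm:main}
Given $b,L,\eps,\delta,\omega,\tau_1>0$, one can choose $\eta$, $r_{\max}$ and the batch sizes so that the following holds for every $d$, every $f$ as above, every $Q$ and every initial point. With probability at least $9/10$, Algorithm~\ref{alg:outer} returns an $(\eps^\star,\delta,\omega,Q)$-approximate local equilibrium for some $\eps^\star\in[\eps/2,\eps]$, and makes at most
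\[
\mathrm{poly}(b,L,1/\eps,1/\delta,1/\omega,\tau_1)
\]
gradient, function and sampling oracle calls. The bound is independent of $d$, and it holds even if each member of each batch counts as a call.
\end{theorem}

\noindent
The proof in \cite{KMSV} likewise allows any temperature $\tau_1$ and chooses the other hyperparameters. Its bound also depends on $\tau_1$, which the statement there treats as a constant.

\section{Proof Overview for Theorem~\ref{thm:main}}

Suppose first that the oracles are exact. Every acceptance not caused by the coin lowers $\fold\in[-b,b]$ by at least $\delta/4$, and the expected number of heads is at most $1+\tau_1$. So the total number $A$ of acceptances has small expectation.

Let $p_i$ be the probability, given the past, that $\Delta_i$ lowers the greedy maximum by more than $\delta$. Gradient ascent follows a greedy path, so it cannot exceed the greedy maximum, and such a proposal is always accepted. The last $R:=r_{\max}+1$ iterations all start from the output point, so they share one value $p_i=p^\star$. Hence
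\[
R\,\E[p^\star]\ \le\ \E\Big[\sum_i p_i\Big]\ \le\ \E[A].
\]
For large $R$, Markov's inequality gives $p^\star\le\omega$ with high probability, which is \eqref{eq:x}. With stochastic oracles we argue in the same way, on the event that all answers are accurate, and truncate the sum so that it remains controlled off that event.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Setting parameters:}
Define, in this order,
\begin{gather*}
K=\Big\lceil30(1+\tau_1)\Big(1+\frac{8b}{\delta}\Big)\Big\rceil,\qquad
R=\Big\lceil\frac{30K}{\omega}\Big\rceil,\qquad
\eta=\frac1{8LK},\qquad
J=\Big\lceil\frac{8b}{\eta\eps^2}\Big\rceil,\\
M=KR(J+1),\qquad
\theta=\min\Big(\frac\delta4,\frac{\eta L\eps}{2}\Big),\qquad
n=\Big\lceil\frac{30M(b^2+4bL)}{\theta^2}\Big\rceil .
\end{gather*}
We take $r_{\max}=R-1$ and use batch size $n$ for both oracles. Thus $q=1-\frac1{4K}$, and the algorithm stops as soon as it has rejected $R$ times in a row. Call an oracle answer \emph{accurate} if its error is at most $\theta$.

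\subsection{Step 1: Bounding the Acceptances and the Oracle Errors}

Let $A\le\infty$ be the number of acceptances in the whole run. List the calls to $F$ and $G_y$ together, in the order they are made. Let $\calG$ be the event that $A<K$ and that the first $M$ answers (or all of them, if there are fewer) are accurate.

\begin{lemma}\label{lem:good}
$\Pr[\calG]\ge1-\frac2{30}$.
\end{lemma}

\begin{proof}
The coin of iteration $0$ always shows heads. Cut the completed iterations into stretches, starting a new stretch at each head. Every answer of $F$ lies in $[-b,b]$, and every acceptance in a stretch after the first lowers $\fold$ by at least $\delta/4$. So a stretch contains at most $1+8b/\delta$ acceptances. The expected number of stretches is at most $\sum_{i\ge0}e^{-i/\tau_1}\le1+\tau_1$. Hence $\E[A]\le K/30$.

A step of $\nabla_yf_j/L$ in $y$ raises $f_j$ by at least $\|\nabla_yf_j\|^2/(2L)$, so $\|\nabla_yf_j\|^2\le4bL$ everywhere. Given the past, each answer is an unbiased average of $n$ independent terms, so its mean squared error is at most $(b^2+4bL)/n$. The sum $V$ of the squared errors of the first $M$ answers therefore has $\E[V]\le\theta^2/30$.

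By Markov's inequality, each of the events $A\ge K$ and $V>\theta^2$ has probability at most $\frac1{30}$. If neither occurs, then $\calG$ does.
\end{proof}

\subsection{Step 2: Following a Run with Accurate Answers}

This step is deterministic.

\begin{lemma}\label{lem:ascent}
Let $\alpha\ge\eps/2$, and run Algorithm~\ref{alg:inner} from $(x,y)$ with threshold $\alpha/q$. If none of its first $J$ answers is inaccurate, then it stops within $J$ calls, at a point $y'$ with
\[
y'\in P_\alpha(x,y)\qquad\text{and}\qquad P_{\alpha/q^2}(x,y')=\{y'\}.
\]
\end{lemma}

\begin{proof}
Write $h=f(x,\cdot)$ and note that $\theta\le\eta L\alpha$. Consider a step from $z$ to $z+\eta g$ with $g$ accurate; here $\|g\|>\alpha/q$. At every point $w$ of this segment, $\|\nabla h(w)-g\|\le L\eta\|g\|+\theta\le2\eta L\|g\|$, and so
\[
\Big\langle\nabla h(w),\frac g{\|g\|}\Big\rangle\ \ge\ q\|g\|\ >\ \alpha .
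\]
The segment is longer than $\eta\alpha$, so the step raises $h$ by more than $\eta\alpha^2\ge2b/J$. As $|h|\le b$, there are fewer than $J$ steps, and hence at most $J$ calls. Traversing the segments at unit speed shows that $y'\in P_\alpha(x,y)$.

The last answer has norm at most $\alpha/q$, so $\|\nabla h(y')\|\le(1+\eta L)\alpha/q<\alpha/q^2$. By continuity, $\|\nabla h\|<\alpha/q^2$ near $y'$. Thus no path of speed at most $1$ can leave $y'$ while raising $h$ at rate $\alpha/q^2$.
\end{proof}

Call the proposal $\Delta_i$ \emph{improving} if
\begin{equation}\label{eq:improving}
\calL_{\eps_i}(x_i+\Delta_i,y_i)<f(x_i,y_i)-\delta .
\end{equation}

\begin{lemma}\label{lem:run}
On the event $\calG$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:outer} stops within $KR$ iterations and $M$ calls to $F$ and $G_y$;
\item[(b)] the final value $\eps^\star$ of $\eps_i$ lies in $[\eps/2,\eps]$, and $P_{\eps^\star}(x^\star,y^\star)=\{y^\star\}$;
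\item[(c)] every improving proposal is accepted.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If more than $KR$ iterations were started, each of the first $K$ blocks of $R$ iterations would contain an acceptance, contrary to $A<K$. Now let $i<KR$, and suppose that each iteration before iteration $i$ made at most $J+1$ calls. The next $J+1$ calls are then among the first $M$. So Lemma~\ref{lem:ascent} applies with $\alpha=\eps_i\ge\eps/2$, and iteration $i$, if started, also ends within $J+1$ calls. This proves (a) by induction. In particular, every answer in the run is accurate.

(b) We have $\eps^\star=\frac\eps2q^{-2A}$, and $1\ge q^{2A}\ge1-\frac{2A}{4K}\ge\frac12$. The second claim is Lemma~\ref{lem:ascent} for the last accepted iteration.

(c) Iteration $0$ is accepted. In iteration $i\ge1$, the stored value $\fold$ is an answer of $F$ at $(x_i,y_i)$, and $Y\in P_{\eps_i}(X,y_i)$ by Lemma~\ref{lem:ascent}. If $\Delta_i$ is improving, then
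\[
\fnew\ \le\ f(X,Y)+\frac\delta4\ \le\ \calL_{\eps_i}(X,y_i)+\frac\delta4\ <\ f(x_i,y_i)-\frac{3\delta}4\ \le\ \fold-\frac\delta2 ,
\]
so it is accepted.
\end{proof}

\subsection{Step 3: Counting the Improving Proposals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_i$ be the indicator that iteration $i$ is started and $\Delta_i$ is improving. Let $p_i$ be the conditional expectation of $I_i$ given the history before iteration $i$. Let $W_i$ be the indicator that $I_0+\dots+I_{i-1}<K$, which is determined by that history. Since $\sum_iW_iI_i\le K$ on every run, the sum $S:=\sum_{i\ge0}W_ip_i$ satisfies
\[
\E[S]=\sum_{i\ge0}\E[W_iI_i]\le K .
\]
By Markov's inequality, $\Pr[S>\omega R]\le\frac1{30}$. With Lemma~\ref{lem:good}, this shows that $\calG$ and $S\le\omega R$ hold together with probability at least $\frac9{10}$. Assume that they do.

Lemma~\ref{lem:run}(b) gives $\eps^\star\in[\eps/2,\eps]$, condition \eqref{eq:y} with $\alpha=\eps^\star$, and $\calL_{\eps^\star}(x^\star,y^\star)=f(x^\star,y^\star)$. The last $R$ iterations are rejections, so each has $(x_i,y_i,\eps_i)=(x^\star,y^\star,\eps^\star)$. For each of them, $p_i$ therefore equals the probability on the left of \eqref{eq:x} with $\alpha=\eps^\star$; call it $p^\star$. By Lemma~\ref{lem:run}(c), $\sum_iI_i\le A<K$, so every $W_i$ equals $1$. Hence
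\[
Rp^\star\le S\le\omega R,
\]
which proves \eqref{eq:x}.

By Lemma~\ref{lem:run}(a), the run draws at most $KR$ proposals and evaluates at most $Mn$ individual functions and gradients. Both numbers are polynomially bounded in $b,L,1/\eps,1/\delta,1/\omega,\tau_1$, and neither involves $d$.
\end{proof}

\section{Conclusion and Future Directions}

A single bound on the number of acceptances explains both why the algorithm of \cite{KMSV} stops and why its output is an equilibrium. The small step size $\eta=1/(8LK)$ is needed only because the tolerance $\eps_i$ grows at every acceptance. It would be interesting to know whether a variant of the algorithm reaches the same kind of equilibrium with a step size of order $1/L$.

\begin{thebibliography}{9}

\bibitem{Ang}
D.~Angluin.
Queries and concept learning.
\emph{Machine Learning}, 2:319--342, 1988.

\bibitem{BCCH}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender.
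Min-max optimization requires exponentially many queries.
arXiv:2605.13806, 2026.

\bibitem{FJNR}
T.~Fiez, C.~Jin, P.~Netrapalli, and L.~J. Ratliff.
Minimax optimization with smooth algorithmic adversaries.
arXiv:2106.01488, 2021.

\bibitem{GRVZ}
S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang.
Direct search based on probabilistic descent.
\emph{SIAM Journal on Optimization}, 25(3):1515--1541, 2015.

\bibitem{KMSV}
V.~Keswani, O.~Mangoubi, S.~Sachdeva, and N.~K. Vishnoi.
A convergent and dimension-independent min-max optimization algorithm.
In \emph{ICML}, PMLR 162:10939--10973, 2022.
Statement numbers refer to arXiv:2006.12376.

\bibitem{Lit}
N.~Littlestone.
From on-line to batch learning.
In \emph{COLT}, 1989.

\bibitem{MV}
O.~Mangoubi and N.~K. Vishnoi.
Greedy adversarial equilibrium: An efficient alternative to nonconvex-nonconcave min-max optimization.
In \emph{STOC}, 2021. arXiv:2006.12363.

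\bibitem{Pin}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\end{thebibliography}

\appendix

\section{A Sharper Bound on the Number of Oracle Calls}\label{app:sharp}

Replacing two of the three uses of Markov's inequality by exponential bounds gives smaller parameters. We use Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pin}: if $\xi_1,\dots,\xi_n$ are independent mean-zero vectors of norm at most $c$, then
\begin{equation}\label{eq:pinelis}
\Pr\Big[\Big\|\frac1n\sum_{k=1}^n\xi_k\Big\|\ge\theta\Big]\le2\exp\Big(-\frac{n\theta^2}{2c^2}\Big).
\end{equation}

\begin{proposition}
Keep $K,\eta,J,\theta$ as in Section~\ref{sec:proof}, and set $R=\lceil\omega^{-1}\ln(30K)\rceil$ and $M=KR(J+1)$. Theorem~\ref{thm:main} also holds with $r_{\max}=R-1$, batch size $\lceil8b^2\theta^{-2}\ln(60M)\rceil$ for $F$, and batch size $\lceil32bL\theta^{-2}\ln(60M)\rceil$ for $G_y$. On the success event, the run uses at most $KR$ proposals and $M$ batches.
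\end{proposition}

\begin{proof}
The bound $\Pr[A\ge K]\le\frac1{30}$ and Lemmas~\ref{lem:ascent} and~\ref{lem:run} hold for every $R\ge1$ and all batch sizes. Apply \eqref{eq:pinelis}, conditionally on the past, with $c=2b$ for $F$ and $c=4\sqrt{bL}$ for $G_y$. Each answer is inaccurate with probability at most $\frac1{30M}$, so again $\Pr[\calG]\ge1-\frac2{30}$.

For $1\le k<K$, let $D_k$ be the event that a $k$th acceptance occurs, that the following iteration $i$ has $p_i>\omega$, and that $\Delta_i,\dots,\Delta_{i+R-1}$ are all rejected and not improving. A rejection leaves $p_i$ unchanged, so successive conditioning gives $\Pr[D_k]\le e^{-\omega R}\le\frac1{30K}$. On $\calG$, Lemma~\ref{lem:run}(c) shows that $p^\star>\omega$ implies $D_A$. Thus $\calG$ and $p^\star\le\omega$ hold together with probability at least $\frac9{10}$. Parts (a) and (b) of Lemma~\ref{lem:run} give the remaining claims.
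\end{proof}

\paragraph{Comparison of bounds.}
Let $b,L\ge1$ and $\eps,\delta,\omega\le1$, and let $\tau_1$ be a constant. Then $K=\Theta(b/\delta)$, $J=O(b^2L/(\delta\eps^2))$ and $\theta=\eps/(16K)$. Counting each batch as one call, the proposition gives
\[
\tilde O\Big(\frac{b^3L}{\delta^2\omega\eps^2}\Big)
\]
oracle calls, which is within the bound $\tilde O(b^3L^3/(\delta^3\omega^3\eps^4))$ quoted after the theorem in \cite{KMSV}. Counting each member of each batch, it gives $\tilde O(b^6L^2/(\delta^4\omega\eps^4))$ evaluations. The corresponding count in \cite[Lemma 6.5]{KMSV}, with the parameters chosen there, is $\tilde O(b^6L^2/(\delta^4\omega^4\eps^6))$.

\end{document}
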